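# The Price of Pre-Routing: Matching Every LLM Judge Cascade with a Committee Chosen in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade of LLM Judges decides whom to call after reading earlier verdicts, whereas a pre-router commits before any Judge has answered. We determine how much this commitment can cost when human disagreement among reported verdicts must stay below $\alpha$. Suppose that the Judges are independent given one of $N$ hidden instance types, and that the agreement constraint can be met with surplus $s$. We prove that the worst-case budget factor needed to retain a $1-\varepsilon$ fraction of the best cascade's coverage, at exactly the same $\alpha$, is $N/(s\varepsilon)$ up to logarithmic factors. The bound does not depend on the number of Judges, their prices, their noise, or the depth of the cascade. It follows from a simulation theorem: one label-free rule for drawing a committee suffices to imitate every cascade, including its calls to Judges outside the committee. For nested Judge tiers we find the factor exactly. It is $1/(2s\varepsilon)$, and one call per instance attains it.

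## 1 Introduction

LLM Judges replace many human comparisons in model evaluation (Zheng et al., 2023). Because they sometimes disagree with people, a selective evaluator reports only some of their verdicts. With $Y$ the human preference and $O$ the evaluator's output, the requirement is

$$\Pr(O\neq Y\mid\text{a verdict is reported})\le\alpha. \tag{1}$$

The aim is to report as many verdicts as possible under (1) and a budget for Judge calls.

Two designs compete for this task. Cascades, such as Trust or Escalate (Jung et al., 2025), read one Judge before deciding whether to pay for another. Pre-routers, such as PACE (Anonymous, 2027), fix the assignment from the input and then select verdicts under a pooled risk budget. PACE satisfies (1) asymptotically and costs less than a Trust or Escalate cascade in experiments. Its analysis leaves the joint trade-off among agreement, coverage and cost open. A pre-router is itself a special cascade, so the best cascade is never worse. The comparison therefore turns on one question:

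*How much more must a pre-router spend to match the best cascade at the same human agreement?*

An elementary argument bounds the overhead in proportion to the number $M$ of Judges. This says little once models, prompts and simulated annotators are combined into a large panel. We show that $M$ can be replaced by the number of hidden types that explain the dependence among Judges.

The difficulty is that a cascade reacts to noise as well as to the type. Even with two types, its runs may spread over arbitrarily many different Judges, and an affordable committee will miss most of them. The committee may also be unable to identify the type. We therefore manufacture the missing answers in three steps. (1) Part of the committee narrows the type down to a cluster. (2) Within the cluster, the records of other Judges yield nearly unbiased estimates of a missing Judge's likelihood ratios. (3) Rejection sampling turns these estimates into answers. A determinant argument bounds how much of the committee this consumes, with no dependence on $M$.

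The paper makes three contributions:

1. **A universal committee.** One label-free committee rule imitates every cascade. The coverage lost is $\widetilde O(N)$ times the cascade's cost divided by the committee's budget (Theorem 1). A variant allows a continuum of types.
2. **The price of pre-routing.** At exactly the same $\alpha$, the worst-case budget factor is $\widetilde\Theta(N/(s\varepsilon))$ (Theorem 2).
3. **Explicit constants.** We compute the exact price for nested tiers and give a bound without logarithms for independent symmetric Judges (Propositions 2 and 3).

## 2 Related Work

**Routing and cascading Judges.** Cascades (Chen et al., 2023; Jung et al., 2025), fixed panels (Verga et al., 2024) and routed panels (Zhu et al., 2026) all aim to reduce the cost of reliable outputs. Dekoninck et al. (2025) derive routing and cascading strategies in a common framework. Li et al. (2026) find a factor of four between static and sequential LLM querying in a limit of weak signals and vanishing error. We bound the gap at a fixed $\alpha$, uniformly over panels.

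**The value of adaptivity.** Naghshvar & Javidi (2013) quantify the gains from sequential and adaptive testing for a fixed set of repeatable experiments as the error tends to zero. Khetan & Oh (2016) quantify them in a crowdsourcing model with hidden task difficulty. The closest nonasymptotic result we know is due to Ghuge et al. (2021). If the joint law of *all observations* has $N$ support points, they cover a submodular goal of size $Q$ in one round, with probability $1-\varepsilon$, at overhead $O(N\log(NQ)/\varepsilon)$. They also prove a lower bound nearly linear in $N$. For noisy Judges that support can be exponential in $M$, even with two types. Theorem 1 obtains nearly the same overhead in terms of the number of types, under arbitrary noise and without submodularity.

**Tools.** Comparison by simulation goes back to Blackwell (1953) and Le Cam (1964). Sampling from an adaptive policy's marginals is standard in work on adaptivity gaps (Asadpour & Nazerzadeh, 2016). We also use the sparse covers of Awerbuch & Peleg (1990), the determinant bound on summed leverages (Cohen et al., 2016), and rejection sampling with coins of unknown bias (Dughmi et al., 2017). The uniform price cap in Proposition 2 is the General Lotto strategy (Bell & Cover, 1980; Hart, 2008). Proposition 3 uses the classical Hellinger transform (Torgersen, 1991).

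## 3 Preliminaries

Let $X$, taking values in a countable set, be what the router sees, and let $Y\in\{1,2\}$ be the human preference. Judge $g\in[M]$ has price $c_g>0$ and returns a record $S_g$ from a finite set, such as a verdict with a confidence. No bound below depends on the sizes of these sets. A *panel* consists of the prices and the law of $(X,Y,S_1,\dots,S_M)$.

A *cascade* $\pi$ sees $X$, calls Judges one at a time, and outputs $O\in\{1,2,\perp\}$, where $\perp$ denotes abstention. Each choice may be random and may depend on all earlier records. Each Judge is called at most once, so repeated sampling is modeled by listing copies. Define

$$\mathrm{Cov}(\pi)=\Pr(O\ne\perp),\qquad \mathrm{Err}(\pi)=\Pr(O\notin\{Y,\perp\}),\qquad \mathrm{Sur}(\pi)=\mathrm{Cov}(\pi)-\mathrm{Err}(\pi)/\alpha,$$

and let $\mathrm{Cost}(\pi)$ be the expected total price. Requirement (1), which is marginal false discovery rate control, says that the *surplus* $\mathrm{Sur}(\pi)$ is nonnegative.

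A *pre-router* draws a committee $A\subseteq[M]$ using only $X$ and randomness, and then outputs from the records of $A$. A committee plays the role of a Judge tier; one record in PACE already aggregates six model queries. Committees are needed in general, because a majority can satisfy (1) when no single Judge can.

Let $\mathrm{OPT}_{\rm cas}(B)$ and $\mathrm{OPT}_{\rm pre}(B)$ be the suprema of coverage over cascades and over pre-routers with $\mathrm{Sur}\ge0$ and $\mathrm{Cost}\le B$. We ask which factors $K$ guarantee

$$\mathrm{OPT}_{\rm pre}(KB)\ge(1-\varepsilon)\,\mathrm{OPT}_{\rm cas}(B). \tag{2}$$

## 4 Method

### 4.1 Drawing a Committee

Fix $X=x$ and positive rates $q_1,\dots,q_M$. Every Judge with $q_g>1$ is called. Every other Judge receives an independent exponential clock $T_g$ of rate $q_g$ and is called if $T_g\le2$. The clocks are only random numbers, and all calls are issued together. The expected price of this *clock committee* is at most $2\sum_gc_gq_g$.

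### 4.2 Imitating Judges That Were Not Called

The pre-router now runs a cascade offline. A request for a Judge with $q_g>1$ is answered with the true record. All other answers are manufactured. Judges whose clocks ring in $[0,1]$ locate the type roughly, and disjoint windows of $(1,2]$ supply the coins for rejection sampling. If the windows run out, the pre-router abstains. Algorithm 1 in Appendix A.2 gives the details.

### 4.3 Pooled Selection

The imitation is needed only for the analysis. Given the committee's records, let

$$L=\min_{y}\Pr\big(Y\ne y\mid X,A,(S_g)_{g\in A}\big).$$

At any given coverage, the error is smallest when we report the minimizing label on the instances with the smallest $L$, randomizing at the cutoff. This is the population form of the pooled rule of Sun & Cai (2007) that PACE uses. It therefore does at least as well as the imitation.

## 5 Theoretical Analysis

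Section 5.1 states the assumptions. Section 5.2 gives the simulation theorem, Section 5.3 determines the price, and Section 5.4 treats two classes of panels with explicit constants.

### 5.1 Assumptions

The first condition describes the dependence among Judges that the router cannot see.

**Assumption 1** (Hidden types). *There is a variable $\Theta$ such that $Y,S_1,\dots,S_M$ are independent given $(X,\Theta)$. For fixed $x$, write $P_{g\theta}$ for the law of $S_g$ given $X=x$ and $\Theta=\theta$. One of the following holds.*

*(a) For every $x$, $\Theta$ takes at most $N$ values.*

*(b) For every $x$, the functions $\theta\mapsto P_{g\theta}(z)$, over all $g$ and $z$, span a space of dimension at most $d$. Moreover, $P_{g\theta}(z)\le\Lambda P_{g\theta'}(z)$ for all $g,z,\theta,\theta'$, where $\Lambda\ge2$.*

The type may include $Y$ together with a topic or a difficulty level. The independent-annotator model of Dawid & Skene (1979) is case (a) with $N=2$. Case (a) places no restriction on the laws $P_{g\theta}$, while case (b) permits a continuum of types. For $\delta\in(0,1/2)$, put

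$$D(\delta)=CN\log^3(N/\delta)\ \text{ in case (a)},\qquad D(\delta)=C_\Lambda\,d\log^2(dM/\delta)\ \text{ in case (b)}.$$

Here $C$ is a sufficiently large absolute constant, and $C_\Lambda$ depends only on $\Lambda$.

The second condition says that (1) can be met with room to spare.

**Assumption 2** (Surplus). *Some cascade of cost at most $B$ has surplus at least $s>0$.*

For example, reporting 30% of instances at half the tolerated disagreement gives $s=0.15$. The regular-cutoff condition of PACE also implies a positive surplus.

### 5.2 Simulation of All Cascades

Fix $x$. For a cascade $\pi$, let $Q_\theta$ be the law of its output under type $\theta$, and let $p_g(\theta)$ be the probability that it calls Judge $g$. The next result assigns each Judge a charge that bounds the coverage lost in imitating it.

**Proposition 1** (Small total charge). *Suppose Assumption 1 holds. For all positive rates $q$ and all $\delta\in(0,1/2)$, there are charges $\tau_g\ge0$ with $\sum_gq_g\tau_g\le D(\delta)$ and the following property. For every cascade, the clock committee has a reporting rule whose output law $\widetilde Q_\theta$ satisfies*

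$$Q_\theta(E)-\sum_gp_g(\theta)\tau_g-\delta\;\le\;\widetilde Q_\theta(E)\;\le\;Q_\theta(E)+\delta \tag{3}$$

*for every type $\theta$ and every $E\subseteq\{1,2\}$.*

The proof is in Appendix A.3. To replace a given cascade, set each rate to $K$ times the probability, given $x$, that the cascade calls that Judge, and discard Judges it never calls. The cost grows by a factor of at most $2K$, and coverage falls by at most $D(\delta)/K+\delta$. A separation argument removes even this dependence on the cascade.

**Theorem 1** (A universal committee). *Suppose Assumption 1 holds, and fix $b>0$ and $\delta\in(0,1/2)$. There is a committee rule of expected price at most $b$ with the following property. For every cascade $\pi$, some pre-router $\widetilde\pi$ using this committee rule satisfies*

$$\mathrm{Err}(\widetilde\pi)\le\mathrm{Err}(\pi)+\delta,\qquad \mathrm{Cov}(\widetilde\pi)\ge\mathrm{Cov}(\pi)-5D(\delta)\frac{\mathrm{Cost}(\pi)}{b}-\delta.$$

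*The committee rule depends only on $b$, $\delta$, the prices and the laws $P_{g\theta}$.*

The proof is in Appendix A.4. The rule uses neither the law of the human label nor the frequencies of the types. The guarantee therefore survives any shift in either.

### 5.3 The Price at the Same Disagreement Level

Fix $\alpha\in(0,1/4]$ and $s,\varepsilon\in(0,1/2]$. The *price of pre-routing* for a class of panels is the infimum of those $K$ for which (2) holds for every panel in the class and every budget satisfying Assumption 2.

**Theorem 2** (Price of pre-routing). *For $N\ge4$, the price $K^\star$ for panels satisfying Assumption 1(a) obeys*

$$\frac{N}{20\,s\varepsilon}\;\le\;K^\star\;\le\;\frac{C'N}{s\varepsilon}\log^3\frac{N}{\alpha s\varepsilon},$$

*where $C'$ is an absolute constant. Under either case of Assumption 1, the price is at most $10D(\alpha s\varepsilon/4)/(s\varepsilon)$.*

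The proof is in Appendix A.5. In the lower bound, a cheap Judge tells the cascade which specialist is needed on a few instances. The upper bound shows that no other use of adaptivity gains more, up to logarithms.

The factor $1/s$ comes from pooling. A few reliable verdicts can subsidize many marginal ones, so losing those few is expensive. In particular, no finite price exists without Assumption 2.

### 5.4 Examples with Explicit Constants

**Nested tiers.** Call a panel *nested* if $c_1\le\dots\le c_M$ and, for each $g$, $Y$ is independent of $(S_1,\dots,S_{g-1})$ given $(X,S_g)$. A cheaper tier then adds nothing about $Y$ once a dearer one has answered. Assumption 1 is not needed here.

**Proposition 2** (Exact price for nested tiers). *The price for nested panels equals $1/(2s\varepsilon)$. It is attained with at most one call per instance: draw a cap uniformly from $[0,2KB]$ and call the highest tier whose price is within the cap.*

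**Independent symmetric Judges.** Suppose that, given $X$, the label $Y$ is uniform and the records are independent given $Y$. Suppose also that each Judge is symmetric, meaning that an involution of its records exchanges its laws under $Y=1$ and $Y=2$.

**Proposition 3** (A bound without logarithms). *Let a cascade $\pi$ call Judge $g$ with probability $p_g$ given $X$. Call $g$ surely if $Kp_g>1$, and otherwise independently with probability $Kp_g/2$. This costs at most $K\,\mathrm{Cost}(\pi)$, and pooled selection attains coverage $\mathrm{Cov}(\pi)$ with error at most $\mathrm{Err}(\pi)+1/(eK)$. Hence the price is at most $1/(e\alpha s\varepsilon)$.*

Both proofs are in Appendix A.6.

## 6 Limitations

The bounds in Theorem 2 differ by a cubed logarithm, and we prove no lower bound under Assumption 1(b). The results compare population-optimal policies. They do not bound the data or computation needed to learn the committee rule or the risk $L$, and we report no experiments.

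For a very small panel, an elementary bound is better than Theorem 2. Call every Judge of price at most $KB/M$. By Markov's inequality, a cascade of cost $B$ asks for another Judge with probability at most $M/K$, so Lemma 6 bounds the price by $M/(s\varepsilon)$.

## 7 Conclusion

Committing to Judges in advance costs a worst-case factor of $\widetilde\Theta(N/(s\varepsilon))$ at the same human agreement, however large the panel and however deep the cascade. For nested tiers the factor is exactly $1/(2s\varepsilon)$, and one call suffices. Within these models, a cascade can have a large advantage only if many types are hidden from the router, the surplus is thin, or almost no coverage may be lost.

## A Detailed Proofs

### A.1 Notation

In Appendices A.1–A.3 we fix $x$ and the rates $q$. Write $\Pr_\theta$ and $\mathbb E_\theta$ for probability and expectation under type $\theta$. Let $I=\{g:q_g\le1\}$. The *pilot* consists of the clocks that ring in $[0,1]$ and the records of those Judges. Define

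$$h^2(P,P')=\sum_z\big(\sqrt{P(z)}-\sqrt{P'(z)}\big)^2,\qquad \Delta(\theta,\theta')^2=\sum_{g\in I}q_g\,h^2(P_{g\theta},P_{g\theta'}).$$

Then $\Delta$ is a pseudometric, and $h^2$ is subadditive over independent coordinates.

**Local models.** Take a set $\mathcal C$ of types, a center $o\in\mathcal C$, and a set $G$ of *atoms* $a=(g,z)$ with $g\in I$ and $P_{go}(z)>0$. Put

$$m_a=q_gP_{go}(z),\quad v_a(\theta)=\frac{P_{g\theta}(z)}{P_{go}(z)},\quad G_g=\{z:(g,z)\in G\},\quad \beta_g=\sup_{\theta\in\mathcal C}P_{g\theta}(G_g^c).$$

These data form a *local model* with parameters $d\ge1$, $\Lambda\ge2$ and $H\ge1$ if there are vectors $u_a,\varphi_\theta\in\mathbb R^d$ such that, for all $a\in G$ and $\theta\in\mathcal C$,

$$v_a(\theta)=1+u_a^\top\varphi_\theta\in[1/\Lambda,\Lambda],\qquad\|\varphi_\theta\|\le1, \tag{4}$$

$$\sum_{a\in G}m_a\|u_a\|^2\le dH,\qquad\Delta(\theta,o)^2\le H. \tag{5}$$

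Given a local model and $\eta\in(0,1/2)$, set

$$\rho=\Big(\frac{\eta}{4\Lambda}\Big)^2,\qquad\kappa=C_1\log\frac{dH}{\eta},\qquad\Sigma(W)=\rho\,\mathrm{Id}+\sum_{a\in W}m_au_au_a^\top\quad(W\subseteq G).$$

The constant $C_1$ depends only on $\Lambda$ and is taken large. In particular, $\kappa\ge64\log(2d/\eta)$.

### A.2 Lemmas

Lemma 1 locates the type. Lemmas 2–4 construct coins within a fixed local model, and Lemma 5 uses them to imitate a cascade.

**Lemma 1** (Localization). *Under Assumption 1(a), let $R^2=4\log(2N/\delta)(3+2\log_2N)^2$. There are at most $N$ sets $\mathcal C$ of types, with $\sum_{\mathcal C}|\mathcal C|\le2N$, each lying within $\Delta$-distance $R$ of one of its members. The pilot determines one of these sets, $\widehat{\mathcal C}$, such that $\Pr_\theta(\theta\notin\widehat{\mathcal C})\le\delta/2$ for all $\theta$.*

*Proof.* Put $r^2=4\log(2N/\delta)$. Judge $g\in I$ enters the pilot with probability $1-e^{-q_g}\ge q_g/2$. The Hellinger affinity of the pilot laws under $\theta$ and $\theta'$ is therefore

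$$\prod_{g\in I}\Big(1-\tfrac12(1-e^{-q_g})h^2(P_{g\theta},P_{g\theta'})\Big)\le e^{-\Delta(\theta,\theta')^2/4}.$$

Let $\hat\theta$ maximize the pilot likelihood. Markov's inequality for the square root of the likelihood ratio bounds $\Pr_\theta(\hat\theta=\theta')$ by this affinity. Hence $\Pr_\theta(\Delta(\theta,\hat\theta)>r)\le Ne^{-r^2/4}=\delta/2$.

We now group the closed balls of radius $r$ by the ball-growing method of Awerbuch & Peleg (1990). While some ball is unassigned, let $\mathcal K$ be such a ball and $o$ its center. Let $\mathcal C$ be the union of the unassigned balls that meet $\mathcal K$. If $|\mathcal C|>2|\mathcal K|$, replace $\mathcal K$ by $\mathcal C$ and recompute $\mathcal C$. Otherwise output $\mathcal C$ and assign those balls to it.

Each output involves at most $\log_2N$ replacements, and each union adds at most $2r$ to the radius. Thus $\mathcal C$ lies within distance $R$ of $o$. The final sets $\mathcal K$ are disjoint, because later ones are unions of balls that miss earlier ones. This gives $\sum|\mathcal C|\le2N$. Let $\widehat{\mathcal C}$ be the set to which the ball around $\hat\theta$ was assigned. □

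The next lemma gives each atom a window length. Its bound on the total length is what removes the dependence on $M$.

**Lemma 2** (Window lengths). *There are sets $\{a\in G:u_a\ne0\}=W_{-1}\supseteq W_0\supseteq W_1\supseteq\cdots$, eventually empty, such that*

$$u_a^\top\Sigma(W_k)^{-1}u_a\le2^{-k}/\kappa\qquad(k\ge0,\ a\in W_k). \tag{6}$$

*Set $t_a=2^{-k}$ for $a\in W_k\setminus W_{k+1}$ with $k\ge-1$, and $t_a=0$ if $u_a=0$. Then*

$$\sum_{a\in G}m_at_a\le2\kappa d\log(1+H/\rho).$$

*Proof.* Obtain $W_k$ from $W_{k-1}$ by deleting atoms one at a time. While the current set $W$ contains an atom with $u_a^\top\Sigma(W)^{-1}u_a>2^{-k}/\kappa$, delete one such atom. This gives (6). Every atom of $W_{-1}$ is eventually deleted, since $u_a^\top\Sigma(W)^{-1}u_a\ge u_a^\top\Sigma(G)^{-1}u_a>0$.

When $a$ is deleted from $W$, we have $u_a^\top\Sigma(W)^{-1}u_a>t_a/(2\kappa)$. The matrix determinant lemma gives

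$$\log\det\Sigma(W)-\log\det\Sigma(W\setminus\{a\})=-\log\big(1-m_au_a^\top\Sigma(W)^{-1}u_a\big)\ge\frac{m_at_a}{2\kappa}.$$

The left sides sum to $\log\det(\Sigma(G)/\rho)$. By (5) and the arithmetic–geometric mean inequality, this is at most $d\log(1+H/\rho)$. □

Each Judge can be used only once, so we must check that the unused Judges remain representative.

**Lemma 3** (Unused Judges). *There is an event $\mathcal B$, determined by the clocks and of probability at most $\eta$, outside which*

$$\rho\,\mathrm{Id}+\sum_{a=(g,z)\in W_k:\ T_g>2}m_au_au_a^\top\succeq\tfrac1{16}\Sigma(W_k)\qquad\text{for all }k\ge0.$$

*Proof.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Consider a finite sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\lambda$, whose mean has least eigenvalue $\mu$. Then the least eigenvalue of the sum is at most $\mu/2$ with probability at most $de^{-\mu/(8\lambda)}$.

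Fix $k$ and multiply the left side of the claim by $\Sigma(W_k)^{-1/2}$ on both sides. By (6) and $\sum_zm_{(g,z)}\le q_g\le1$, the contribution of each Judge has trace at most $\lambda=2^{-k}/\kappa$. Split the deterministic term into pieces of norm at most $\lambda$. Since $\Pr(T_g>2)\ge e^{-2}>1/8$, we have $\mu\ge1/8$. The claim therefore fails at level $k$ with probability at most $d\exp(-2^k\kappa/64)$. These bounds sum to at most $2de^{-\kappa/64}\le\eta$. □

**Lemma 4** (A coin from one window). *Let $k\ge0$, $a\in W_k$, $t=2^{-k}$ and $\sigma\in[1,2-t]$. Condition on the clocks that ring by time $\sigma$ and on their records. Put $w_g=1-e^{-tq_g}$ and*

$$\Gamma=\rho\,\mathrm{Id}+\frac1t\sum_{a'=(g,z)\in W_k:\ T_g>\sigma}w_gP_{go}(z)\,u_{a'}u_{a'}^\top.$$

*Suppose that*

$$\Gamma\succeq\Sigma(W_k)/32. \tag{7}$$

*Then the Judges ringing in $(\sigma,\sigma+t]$ can be used to toss a coin whose heads probability is within $\sqrt{\rho t}/\Lambda$ of $v_a(\theta)/(2\Lambda)$ under every $\theta\in\mathcal C$. Outside $\mathcal B$, condition (7) always holds.*

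*Proof.* The last claim follows from Lemma 3 and $w_g\ge tq_g/2$.

Expectations in the rest of this proof are conditional. By memorylessness, each Judge with $T_g>\sigma$ rings in the window independently with probability $w_g$, and its record is a fresh draw from $P_{g\theta}$. Define

$$U=\frac1t\sum_{g:\ \sigma<T_g\le\sigma+t,\ (g,S_g)\in W_k}u_a^\top\Gamma^{-1}u_{(g,S_g)},\qquad V=1+U-\mathbb E_oU.$$

Neither statistic uses the unknown $\theta$. By (4),

$$\mathbb E_\theta V=1+u_a^\top\Gamma^{-1}(\Gamma-\rho\,\mathrm{Id})\varphi_\theta=v_a(\theta)-\rho\,u_a^\top\Gamma^{-1}\varphi_\theta.$$

By (6), (7) and Cauchy–Schwarz, $|u_a^\top\Gamma^{-1}u_{a'}|\le32t/\kappa$ for all $a'\in W_k$. Also $\varphi_\theta^\top\Gamma^{-1}\varphi_\theta\le1/\rho$. Hence

$$|\mathbb E_\theta V-v_a(\theta)|\le\sqrt{32\rho t/\kappa}\le\sqrt{\rho t}. \tag{8}$$

The variable $U$ is a sum of independent terms, one per remaining Judge, each of absolute value at most $32/\kappa$. Since $v_{a'}\le\Lambda$,

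$$\mathrm{Var}_\theta\,U\le\frac\Lambda t\,u_a^\top\Gamma^{-1}(\Gamma-\rho\,\mathrm{Id})\Gamma^{-1}u_a\le\frac{32\Lambda}{\kappa}.$$

For $y\ge1/(4\Lambda)$, Bernstein's inequality gives

$$\Pr\nolimits_\theta(|V-\mathbb E_\theta V|>y)\le2\exp\Big(-\frac{\kappa y^2}{64\Lambda+43y}\Big)\le2\exp\Big(-\frac{\kappa y}{300\Lambda^2}\Big).$$

Let $\overline V$ be $V$ clipped to $[1/(2\Lambda),3\Lambda/2]$, and put $\xi=V-\overline V$. By (8), $\mathbb E_\theta V$ lies in this interval at distance at least $1/(4\Lambda)$ from both ends. So $|\xi|\le(|V-\mathbb E_\theta V|-1/(4\Lambda))_+$. Integrating the tail bound shows that $\mathbb E_\theta\xi^2$ is exponentially small in $\kappa$, with constants depending only on $\Lambda$. For $C_1$ large enough,

$$\mathbb E_\theta\xi^2\le\rho/(4H)\qquad\text{for all }\theta\in\mathcal C.$$

Set $\hat v=\overline V+\mathbb E_o\xi$, which lies in $[0,2\Lambda]$. Toss heads with probability $\hat v/(2\Lambda)$.

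The laws of the window under $\theta$ and $o$ have $h^2$-distance at most $\sum_{g\in I}w_gh^2(P_{g\theta},P_{go})\le tH$. Factoring a difference of probabilities as $(\sqrt P+\sqrt{P'})(\sqrt P-\sqrt{P'})$ and applying Cauchy–Schwarz gives

$$|\mathbb E_\theta\xi-\mathbb E_o\xi|\le\Big(\sqrt{\mathbb E_\theta\xi^2}+\sqrt{\mathbb E_o\xi^2}\Big)\sqrt{tH}\le\sqrt{\rho t}.$$

Since $\mathbb E_\theta\hat v=\mathbb E_\theta V-\mathbb E_\theta\xi+\mathbb E_o\xi$, this and (8) give $|\mathbb E_\theta\hat v-v_a(\theta)|\le2\sqrt{\rho t}$. □

The squared bias of this coin is bounded in proportion to its window length. The accumulated error therefore stays small however many coins the following procedure uses.

**Algorithm 1** Imitation of a cascade $\pi$ within a local model

```
σ ← 1. Run π. Whenever π requests Judge g:
    if q_g > 1: answer with the true record S_g
    else:
        with probability β_g, give up
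        repeat
            draw z from P_{g,o} and set a ← (g, z)
            if a is not in G: give up
            if σ + t_a > 2: give up                  (deadline)
            toss the coin for a on (σ, σ + t_a]; σ ← σ + t_a
        until the coin shows heads
        answer z
Return the output of π. Giving up means stopping and returning ⊥.
```

If $t_a=0$, the coin has the known heads probability $1/(2\Lambda)$. If $t_a=2$, the deadline stops the run. Otherwise the coin is that of Lemma 4 with $t=t_a$, and the procedure gives up if (7) fails.

**Lemma 5** (Local imitation). *Set $\tau_g=0$ for $g\notin I$, and*

$$\tau_g=4\Lambda\beta_g+2\Lambda^2\sum_{z\in G_g}P_{go}(z)\,t_{(g,z)}\qquad(g\in I).$$

*Then, for a constant $C_2$ depending only on $\Lambda$,*

$$\sum_gq_g\tau_g\le4\Lambda\sum_{g\in I}q_g\beta_g+C_2\,d\log^2(dH/\eta). \tag{9}$$

*For every cascade and every $\theta\in\mathcal C$, the output law of Algorithm 1 given the pilot satisfies (3), with $\delta$ replaced by $\eta+\Pr(\mathcal B\mid\text{pilot})$.*

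*Proof.* Inequality (9) follows from Lemma 2. For the second claim, fix $\theta\in\mathcal C$ and condition on the pilot.

*Exact coins without the deadline.* Suppose first that every coin is tossed independently with heads probability exactly $v_a(\theta)/(2\Lambda)$, and ignore the deadline. For $g\in I$, one pass through the loop returns $z\in G_g$ with probability $P_{g\theta}(z)/(2\Lambda)$ and gives up with probability $P_{go}(G_g^c)$. The request is therefore answered by $z$ with probability

$$\frac{(1-\beta_g)P_{g\theta}(z)}{P_{g\theta}(G_g)+2\Lambda P_{go}(G_g^c)}.$$

The denominator is positive and lies in $[1-\beta_g,1+2\Lambda\beta_g]$. So this probability is at most $P_{g\theta}(z)$, and its sum over $z$ is at least $(1-\beta_g)^2/(1+2\Lambda\beta_g)\ge1-4\Lambda\beta_g$.

Multiplying along a run shows that every partial transcript of requests and answers is at most as likely as under $\pi$. In particular, Judge $g$ is requested with probability at most $p_g(\theta)$.

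Each pass ends the loop with probability at least $1/(2\Lambda^2)$. One request for $g$ thus uses expected total window length at most $2\Lambda^2\sum_{z\in G_g}P_{go}(z)t_{(g,z)}$.

*The deadline.* By Markov's inequality, the total window length exceeds $1$ with probability at most its expectation. With the deadline restored, the procedure therefore gives up with probability at most $\sum_gp_g(\theta)\tau_g$. Every complete transcript is still at most as likely as under $\pi$, and the shortfalls sum to the probability of giving up. Hence the output law $Q_\theta^\circ$ of this exact-coin procedure satisfies (3) with $\delta=0$.

*The actual coins.* Consider a hybrid that runs Algorithm 1 but tosses an exact coin whenever (7) fails. By Lemma 4, it agrees with Algorithm 1 outside $\mathcal B$.

Call the requests, answers, proposals, decisions to give up and coin outcomes the *visible history*. Each window is chosen using only clocks and records from earlier times, records of Judges outside $I$, and independent randomness. Lemma 4 therefore applies given the whole past. By averaging, its bias bound also holds given only the visible history.

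An exact heads probability $p$ lies in $[1/(2\Lambda^2),1/2]$, so $p(1-p)\ge1/(4\Lambda^2)$. The hybrid's probability $p'$ satisfies $|p'-p|\le\sqrt{\rho t_a}/\Lambda$, and thus

$$\mathrm{KL}\big(\mathrm{Ber}(p')\,\|\,\mathrm{Ber}(p)\big)\le\frac{(p'-p)^2}{p(1-p)}\le4\rho t_a.$$

All other visible steps have the same conditional laws in the hybrid and in the exact-coin procedure. The lengths $t_a$ sum to at most $1$ on every run, so the chain rule bounds the divergence between the two visible histories by $4\rho$. By Pinsker's inequality, the hybrid's output law is within total variation $\sqrt{2\rho}\le\eta$ of $Q_\theta^\circ$. Adding $\Pr(\mathcal B\mid\text{pilot})$ proves the claim. □

### A.3 Proof of Proposition 1

*Case (a).* Take a set $\mathcal C$ from Lemma 1 with center $o$. Let $G$ contain all atoms with $v_a(\theta)\in[1/2,2]$ for every $\theta\in\mathcal C$. Put $d=|\mathcal C|$ and $\Lambda=2$. Let $u_a=(v_a(\theta)-1)_{\theta\in\mathcal C}$, and let the $\varphi_\theta$ be the coordinate vectors. Then (4) holds.

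For $v\le2$ we have $(v-1)^2\le6(\sqrt v-1)^2$. Hence

$$\sum_{a\in G}m_a\|u_a\|^2\le6\sum_{\theta\in\mathcal C}\Delta(\theta,o)^2\le6dR^2,$$

so (5) holds with $H=6R^2$.

Next we bound $\beta_g$. Write $\chi_g=\sum_{\theta\in\mathcal C}h^2(P_{g\theta},P_{go})$. If $v\notin[1/2,2]$, then $(\sqrt v-1)^2\ge1/12$. Thus $P_{go}(G_g^c)\le12\chi_g$. The inequality $P\le2P'+2(\sqrt P-\sqrt{P'})^2$, summed over $G_g^c$, gives $\beta_g\le26\chi_g$. Therefore $\sum_{g\in I}q_g\beta_g\le26|\mathcal C|R^2$.

Apply Lemma 5 with $\eta=\delta/(4N)$, obtaining charges $\tau^{\mathcal C}$ and an event $\mathcal B_{\mathcal C}$. By (9),

$$\sum_gq_g\tau_g^{\mathcal C}=O\big(|\mathcal C|\log^3(N/\delta)\big)$$

with an absolute implied constant. Set $\tau_g=\sum_{\mathcal C}\tau_g^{\mathcal C}$. Since $\sum|\mathcal C|\le2N$, we obtain $\sum_gq_g\tau_g\le D(\delta)$.

The reporting rule computes $\widehat{\mathcal C}$ from the pilot and runs Algorithm 1 in that local model. Lemma 5 applies whenever $\theta\in\widehat{\mathcal C}$. Averaging over the pilot gives (3), because

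$$\Pr\nolimits_\theta(\theta\notin\widehat{\mathcal C})+\eta+\sum_{\mathcal C}\Pr(\mathcal B_{\mathcal C})\le\delta/2+(N+1)\eta\le\delta.$$

*Case (b).* Let $\mathcal C$ contain all types, choose any center $o$, and let $G$ contain all atoms. The ratio bound gives $\beta_g=0$.

The span in Assumption 1(b) contains the constants, so the functions $f_a=v_a-1$ span a space of dimension at most $d$. Among the $f_a$, choose a basis $(f_{a_j})_j$ of this space whose determinant, in any fixed coordinates, has maximal absolute value. By Cramer's rule, every $f_a$ has coefficients in $[-1,1]$ in this basis.

Let $u_a$ be $\Lambda\sqrt d$ times the coefficient vector, and let $\varphi_\theta=(f_{a_j}(\theta))_j/(\Lambda\sqrt d)$, padding both with zeros if needed. Then (4) holds. Since $\sum_am_a\le M$ and $\Delta^2\le2M$, condition (5) holds with $H=\Lambda^2dM$. Apply Lemma 5 with $\eta=\delta/2$ and average over the pilot. □

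### A.4 Proof of Theorem 1

Fix $x$ and write $D=D(\delta)$. Each positive $q$ with $\sum_gc_gq_g=b/2$ gives a clock committee of expected price at most $b$, with charges $\tau(q)$. Let $\mathcal H$ be the convex hull of the vectors $(\tau_g(q)/c_g)_{g\in[M]}$.

We claim that $\mathcal H$ meets $(-\infty,5D/b)^M$. Otherwise the separating hyperplane theorem gives a probability vector $\mu$ with $\langle\mu,y\rangle\ge5D/b$ for all $y\in\mathcal H$. But the admissible rates $q_g=b(\mu_g+1/M)/(4c_g)$ give

$$\sum_g\mu_g\frac{\tau_g(q)}{c_g}\le\frac4b\sum_gq_g\tau_g(q)\le\frac{4D}b,$$

a contradiction.

Some finite mixture of clock committees therefore has average charges at most $5Dc_g/b$. Use this mixture at $x$, with the reporting rule of whichever component is drawn. Averaging (3) gives, for every cascade and every $\theta$,

$$Q_\theta(E)-\frac{5D}b\sum_gc_gp_g(\theta)-\delta\le\widetilde Q_\theta(E)\le Q_\theta(E)+\delta.$$

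Take $E=\{1,2\}$ and average over $(X,\Theta)$ to obtain the coverage bound. Given $(X,\Theta)$, the label is independent of either output. Taking $E=\{3-y\}$ on the event $Y=y$ and averaging gives the error bound. □

### A.5 Proof of Theorem 2

We first show how to restore the exact level $\alpha$.

**Lemma 6** (Spending the surplus). *Suppose Assumption 2 holds. Suppose that every cascade of cost at most $B$ is matched by a pre-router of cost at most $KB$ that loses at most $\gamma_1$ in coverage and adds at most $\gamma_2$ to the error, where $\gamma_1,\gamma_2\ge0$. If $\gamma_1+\gamma_2/\alpha\le s\varepsilon$, then (2) holds.*

*Proof.* Let $\pi$ have cost at most $B$ and nonnegative surplus. Run $\pi$ with probability $1-\varepsilon$, and otherwise run the cascade of Assumption 2. This mixture has cost at most $B$, surplus at least $s\varepsilon$, and coverage at least $(1-\varepsilon)\mathrm{Cov}(\pi)+s\varepsilon$. The matching pre-router has nonnegative surplus and coverage at least $(1-\varepsilon)\mathrm{Cov}(\pi)$. Take the supremum over $\pi$. □

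*Upper bound.* Apply Theorem 1 with $\delta=\alpha s\varepsilon/4$, $K=10D(\delta)/(s\varepsilon)$ and $b=KB$. Then $\gamma_1=s\varepsilon/2+\delta$ and $\gamma_2=\delta$ satisfy the condition of Lemma 6.

*Lower bound.* Let $X$ be constant and $n=\lfloor N/2\rfloor-1\ge N/5$. Draw $Z$ uniformly from $\{1,2\}$. Independently, the instance is of one of two kinds.

- With probability $1-s$ it is *noisy*. Then $Y$ is $Z$ flipped independently with probability $\alpha/(1-s)\le1/2$.
- With probability $s$ it is *clean*. Then $Y=Z$, and the instance has a uniform topic in $[n]$.

A screening Judge of price $c_0$ reveals the kind, the topic and $Z$, except that on a clean instance it independently withholds $Z$ with probability $2\varepsilon$. Specialist $j\in[n]$ has price $1$. It reveals $Z$ on clean instances of topic $j$ and is otherwise blank. Assumption 1(a) holds with the $2n+2\le N$ types given by kind, topic and $Z$.

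Consider the cascade that calls the screener, and then the right specialist if $Z$ was withheld. It costs $B=c_0+2s\varepsilon$. Reporting $Z$ on every instance gives coverage $1$ and error $\alpha$, so $\mathrm{OPT}_{\rm cas}(B)=1$. Reporting only clean instances gives surplus $s$, so Assumption 2 holds.

Now take a pre-router of cost at most $b$ satisfying (1), and give it the screener's record for free. Let $\zeta$ be the probability of the observable event that the instance is clean and $Z$ is revealed. Outside this event, either verdict is wrong with conditional probability at least $\alpha/(1-s)$. Therefore

$$\alpha\,\mathrm{Cov}\ge\mathrm{Err}\ge\frac{\alpha}{1-s}(\mathrm{Cov}-\zeta),\qquad\text{which gives}\qquad\mathrm{Cov}\le\zeta/s. \tag{10}$$

The committee is independent of the instance, so it contains the right specialist with probability at most $b/n$. Hence $\zeta/s\le1-2\varepsilon+2\varepsilon b/n$. Inequality (2) thus requires $KB\ge n/2$. Letting $c_0\downarrow0$ gives $K^\star\ge n/(4s\varepsilon)\ge N/(20s\varepsilon)$. □

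### A.6 Proofs for the Examples

#### A.6.1 Proof of Proposition 2

*Upper bound.* The stated router costs at most the mean cap, which is $KB$. Having called tier $g$, it draws $(S_1,\dots,S_{g-1})$ from their conditional law given $(X,S_g)$. By nestedness, these draws have the correct joint law with $(X,Y,S_g)$. It runs the cascade on these records and abstains if a tier above the cap is requested. If no tier is affordable, it abstains at the first request.

This only replaces outputs by abstentions, so the error does not increase. The cap is independent of the cascade's run. For a cascade of cost at most $B$, the highest price it pays therefore exceeds the cap with probability at most $B/(2KB)$. Lemma 6 applies with $\gamma_1=1/(2K)$, $\gamma_2=0$ and $K=1/(2s\varepsilon)$.

*Lower bound.* Modify the construction of Appendix A.5, with $n$ now arbitrary and $c_0<1/n$. Judge $j$ has price $j/n$, repeats the screener's record, and reveals $Z$ on clean instances of topic at most $j$. Cheaper records are functions of dearer ones, so the panel is nested.

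The same two cascades give $\mathrm{OPT}_{\rm cas}(B)=1$ and surplus $s$, with $B=c_0+s\varepsilon(n+1)/n$. A committee whose highest Judge is $j$ costs at least $j/n$ and resolves a fraction $j/n$ of the withheld instances. At cost $b$, inequality (10) therefore gives $\mathrm{Cov}\le1-2\varepsilon+2\varepsilon b$. So (2) requires $KB\ge1/2$. Letting $n\to\infty$ gives $K\ge1/(2s\varepsilon)$. □

#### A.6.2 Proof of Proposition 3

The cost bound is immediate. Fix $x$. For an observation with laws $P_1,P_2$ under the two labels, define

$$\phi(\omega)=\sum_zP_1(z)^{1/2+i\omega}P_2(z)^{1/2-i\omega},$$

omitting terms in which either probability is zero. This transform is multiplicative over independent observations. By symmetry and Cauchy–Schwarz, the transform $\phi_g$ of Judge $g$ is real and lies in $[-1,1]$.

Let $F=\{g:Kp_g>1\}$ and $\psi=\sum_{g\notin F}p_g(1-\phi_g)$. The randomly sampled part of the committee has transform

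$$\Phi=\prod_{g\notin F}\Big(1-\tfrac12Kp_g(1-\phi_g)\Big)\in\big[0,e^{-K\psi/2}\big].$$

The whole committee has transform $\phi_F\Phi$, where $\phi_F=\prod_{g\in F}\phi_g$.

Compare it with an enlarged observation consisting of the records of $F$, the cascade's seed and transcript, and a conditionally independent copy of the sampled part. Write the transform of this observation as $\phi'\Phi$. To compute $\phi'$, reveal the seed and the records of $F$ first. A call to $g\notin F$ at a node $\nu$ of the cascade's tree multiplies that node's term by $\phi_g$. Hence

$$|\phi'-\phi_F|\le\sum_\nu\sqrt{P_1(\nu)P_2(\nu)}\,\big(1-\phi_{g(\nu)}\big)\le\psi.$$

The two transforms therefore differ by at most $\psi e^{-K\psi/2}\le2/(eK)$.

If $\omega$ is Cauchy with scale $1/2$, then $\min(y,y')=\mathbb E[y^{1/2+i\omega}(y')^{1/2-i\omega}]$ for $y,y'>0$. For each $t\in[0,1]$, the quantity $r(t)=\sum_z\min\{tP_1(z),(1-t)P_2(z)\}$ thus differs between the two observations by at most $\sqrt{t(1-t)}\cdot2/(eK)\le1/(eK)$.

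For $t\le1/2$, the posterior risk $L$ of either observation satisfies

$$\mathbb E(t-L)_+=t-\tfrac12\big(r(t)+r(1-t)\big).$$

So $\mathbb E(t-L)_+$ differs by at most $1/(eK)$ between the two observations, and this remains true after averaging over $x$. The least error at coverage $c$ is $\sup_{0\le t\le1/2}\{tc-\mathbb E(t-L)_+\}$, and pooled selection attains it. At $c=\mathrm{Cov}(\pi)$, the least error for the enlarged observation is at most $\mathrm{Err}(\pi)$. For the committee it is therefore at most $\mathrm{Err}(\pi)+1/(eK)$. Lemma 6 with $\gamma_1=0$ and $\gamma_2=1/(eK)$ gives the bound on the price. □
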